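\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,parskip}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Price of Self-Interest in Distributed Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis, Krafft and Vishnoi analyzed a group whose members sample one of $m$ options by popularity and adopt it with a probability that depends on its latest quality signal. Suppose a fraction $\mu$ of the samples are uniformly random. Their theorem shows that a well-chosen sensitivity to the signal gives long-run regret $O(\sqrt\mu)$, whatever the number of options. They asked whether groups actually use such a sensitivity.

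We show that their guarantee cannot be extended to groups whose members tune their sensitivity for their own benefit. With three options there is an instance in which every symmetric equilibrium has regret $\Omega(\mu^{1/3})$. With $m$ options the bound becomes $\Omega(\min\{1,\mu^{1/3}\ln^{1/6}m\})$, so no vanishing bound can hold for all $m$. Already with $\mu^{-1-\varepsilon}$ options there can be a strict equilibrium with constant regret. We also prove that every symmetric equilibrium has regret $\tilde O(\sqrt m\,\mu^{1/3})$ when the best quality is bounded away from $0$ and $1$, so the exponent $1/3$ is tight for such instances. The usual failure of social learning is that individuals give their evidence too little weight. Here they give it too much.
\end{abstract}

\section{Introduction}

Natural selection and personal experience both tune behavior, but they tune it for the benefit of the individual. When a group turns out to be running a good distributed algorithm, one should therefore ask whether its members have a reason to keep its parameters at good values.

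We study this question for the dynamics of Celis, Krafft and Vishnoi \cite{CKV}. A group faces $m$ options of unknown quality. In each round every option emits a good or a bad signal, and every individual takes two steps:
\begin{enumerate}
\item {\bf Sampling --} she picks an option in proportion to its popularity, or, with a small probability $\mu$, uniformly at random;
\item {\bf Adopting --} she accepts it with probability $\beta$ if its signal is good, and $1-\beta$ otherwise.
\end{enumerate}
A large group that behaves in this way runs the multiplicative weights update (MWU) method with learning rate $\delta=\ln\frac{\beta}{1-\beta}$. By \cite{CKV}, the long-run regret of an infinite group is at most $3\delta$ whenever $\sqrt{6\mu}\le\delta\le1$. The choice $\delta=\sqrt{6\mu}$ thus gives regret below $8\sqrt\mu$ on every instance.

This choice asks individuals to nearly ignore the signal in front of them. The last question raised in \cite{CKV} is whether real groups arrive at a good $\beta$, possibly one adapted to their environment. We address its game-theoretic form: {\em how much of the guarantee survives if each individual uses the $\beta$ that is best for herself?}

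\subsection*{Our Contribution.}
We keep the dynamics, the range of $\beta$ and the notion of regret from \cite{CKV}, and let each individual minimize her own regret. Information is free, all individuals have the same preferences, and options do not become congested. Even so, self-interest is costly:
\begin{itemize}
\item {\em The rate gets worse.} For each fixed $m\ge3$, equilibrium regret can be of order $\mu^{1/3}$ rather than $\mu^{1/2}$, even at the best equilibrium. We match this bound up to logarithmic factors.
\item {\em With many options, learning can fail altogether.} Polynomially many options in $1/\mu$ suffice for a strict equilibrium with constant regret. With exponentially many, all equilibria can have constant regret.
\end{itemize}
Our instances have three levels of quality, and this is necessary. If all inferior options are equally good, as in the environment of Krafft et al.\ \cite{Krafft}, we show that equilibrium regret is $\tilde O(\sqrt{m\mu})$.

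\section{Model, Our Results and Overview}

\subsection{The Model}

There are $m\ge2$ options with qualities $1\ge\eta_1\ge\dots\ge\eta_m\ge0$. The signals $R_j^t\sim\mathrm{Bernoulli}(\eta_j)$ are independent over $j$ and $t$. Everyone who considers option $j$ at time $t$ sees the same signal. We work with the infinite population of \cite{CKV} and pass to finite ones in Section~\ref{sec:finite}.

\paragraph{(1) Sampling.} If $P^t$ is the vector of popularities, an individual considers option $j$ with probability $p_j^t=(1-\mu)P_j^t+\mu/m$. The rate $\mu>0$ is not chosen by the individuals. It stands for independent decisions or for errors in copying.

\paragraph{(2) Adopting.} An individual with parameter $\beta\in[\frac12,\frac e{e+1}]$ has {\em sensitivity} $s=\ln\frac\beta{1-\beta}\in[0,1]$. Given $p$ and the signals $R$, and given that she adopts, her option has distribution
\[
A_s(p,R)_j=\frac{p_je^{sR_j}}{\sum_ip_ie^{sR_i}}.
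\]
This is the individual choice rule fitted to data in \cite{Krafft}. It is also the law of her choice if she repeats the two steps until she adopts. When the group has sensitivity $\delta$,
\begin{equation}\label{eq:dyn}
p_j^{t+1}=(1-\mu)A_\delta(p^t,R^{t+1})_j+\frac\mu m .
\end{equation}
This Markov chain has a unique stationary law $\pi_\delta$ (Fact~\ref{f:linear}).

\paragraph{Incentives.} One individual has no effect on an infinite group. If she uses $s$ while the group uses $\delta$, her long-run regret is
\[
\Reg(s;\delta):=\eta_1-\E\ip{\eta}{A_s(p,R)},
\]
where $p\sim\pi_\delta$ and $R$ is an independent vector of signals. The regret of the group is $\Reg(\delta):=\Reg(\delta;\delta)$. It is the limit as $T\to\infty$ of the quantity $\Reg_\infty(T)$ bounded in \cite{CKV}.

\begin{definition}
A sensitivity $\delta\in[0,1]$ is an {\em equilibrium} if $s=\delta$ minimizes $\Reg(s;\delta)$ over $[0,1]$. It is {\em strict} if it is the only minimizer.
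\end{definition}

Equilibria are thus symmetric, in line with the identical individuals analyzed in \cite{CKV}. They may depend on the instance, but a sensitivity carries no information about which option is best.

One could instead let an individual sit out rounds for free and score her by the average quality of all her adoptions. That score is $\sum_j\E[p_j]\eta_j(1+(e^s-1)\eta_j)\big/\sum_j\E[p_j](1+(e^s-1)\eta_j)$, which increases strictly in $s$ unless all qualities are equal. Then $\delta=1$ is the only equilibrium, and our lower bounds on its regret still apply.

\subsection{Our Results and Overview}

Write $\ell:=\ln(m/\mu)$. Our main result is stated formally as Theorem~\ref{thm:main}.

\emph{\textbf{Every sensitivity with low regret can be unstable.} For small $\mu$ and every $m\ge3$ there is an instance with the following property. Whenever the group's regret is below a constant times $\min\{1,\mu^{1/3}\ln^{1/6}m\}$, each individual strictly gains by raising her sensitivity.}

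The instance has one {\em best} option of quality $\frac12+\Delta$ and $k-1$ {\em decoys} of quality $\frac12$. The remaining options are {\em junk} of quality $0$. Uniform sampling keeps a mass of order $\mu/\delta$ on junk, and a more sensitive individual avoids some of it. She also follows lucky decoys more often. We show that her marginal loss from this is only about $\Delta^2H$, where $H$ measures how often the group is split between the best option and the decoys. While the whole group follows a decoy it pays $\Delta$ per round, but her own sensitivity then makes almost no difference to her.

Two estimates complete the argument. First, low regret forces $\delta=O(\Delta\ell/\ln k)$, since otherwise decoys often take over. Second, in that range the group is rarely split: $\delta H=O(\Delta/\sqrt{\ln k}+\mu)$. The gain $\mu/\delta$ therefore exceeds the loss $\Delta^2H$ when $\Delta^3\ll\mu\sqrt{\ln k}$.

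With many decoys, a sensitive group loses the best option so thoroughly that nobody profits from being patient. This leads to Theorem~\ref{thm:trap}.

\emph{\textbf{Polynomially many options can trap the group.} If $m\ge\mu^{-1-\varepsilon}$, there is an instance in which $\delta=1$ is a strict equilibrium with regret $\Omega_\varepsilon(1)$.}

Theorem~\ref{thm:upper} limits how much worse such examples can be.

\emph{\textbf{With few options, self-interested groups still learn.} If $\eta_1$ is bounded away from $0$ and $1$, every equilibrium has regret $O(\sqrt m\,\ell^5\mu^{1/3})$. If also $\eta_2=\dots=\eta_m$, the bound is $O(\ell^5\sqrt{m\mu})$.}

At an equilibrium, the options in use at any one time must have nearly equal quality, or some deviation would pay. So the average quality changes slowly. A reflection argument shows that the best option regains an expected share of nearly $1/m$ quickly and from any state. The two facts are compatible only if the average quality is usually close to $\eta_1$.

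\section{Related Work}

The closest work is \cite{CKV}, from which we take the model and the question. The adoption rule comes from \cite{Krafft}, and imitation under common shocks was studied earlier by Ellison and Fudenberg \cite{EF}. Up to a change of parameters, \eqref{eq:dyn} is the Fixed-Share algorithm of Herbster and Warmuth \cite{HW}. Su, Zubeldia and Lynch \cite{SZL} and Lazarsfeld and Alistarh \cite{LA} later proved consensus and regret guarantees for related protocols with little memory. In their results, as in \cite{CKV}, the individuals follow a prescribed rule.

That social learning sets individuals against their group is an old idea, often traced to Rogers \cite{Rogers}. Torney et al.\ \cite{Torney} find that selection for individual accuracy leads to excessive reliance on social information. Dasaratha, Golub and Hak \cite{DGH} and L\'evy, P\c{e}ski and Vieille \cite{LPV} study inefficient stationary equilibria of learning about a changing state. Closest in formulation are Banerjee and Compte \cite{BC}. Their agents choose the parameters of a linear averaging rule under small transmission errors, and in equilibrium put too little weight on their own information.

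These models rest on information that individuals obtain for themselves, so acting on it tends to help others. In the model of \cite{CKV} the signal is shared. Individual reactions to it do not average out, and they erase the evidence stored in the popularities. To our knowledge, no bounds on the equilibrium regret of this dynamics were known.

We borrow several ideas. Lemma~\ref{l:growth} is a stationary form of the MWU analysis in \cite{CKV}. The first step of our upper bound is in the spirit of the improvement principle of Banerjee and Fudenberg \cite{BF}: in a steady state, one cannot improve much on plain copying. Exchanging the signals of two options after they cross is a version of the classical reflection principle.

\section{Technical Details and Proofs}

\subsection{Basic Facts}

Throughout, $\mu$ is below a small absolute constant. The letters $c$ and $C$ denote positive constants that may change from line to line and are absolute unless we say otherwise. A {\em state} is a distribution $p$ with all $p_j\ge\mu/m$, so $|\ln(p_i/p_j)|\le\ell$. Expectations are stationary unless an initial state is specified. We write
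\[
S_j(t_1,t_2]:=\sum_{t_1<t\le t_2}R_j^t,\qquad q:=\ip pR,\qquad \rho:=\eta_1-\ip\eta p,
\]
and use $\Cov_p$ and $\Var_p$ for moments over an option drawn from $p$.

We use Hoeffding's lemma, the Berry--Esseen theorem and the following standard estimates.

\begin{fact}[see \cite{Hoeffding,Feller}]\label{f:prob}
(a) The centered partial sums $M_t$ of independent variables with ranges of length $w$ satisfy $\P[\max_{t\le n}M_t\ge b]\le e^{-2b^2/(nw^2)}$.
(b) A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
(c) For some $c_0\in(0,1)$ and all $0\le b\le n/2$, we have $\P[\mathrm{Bin}(n,\frac12)\ge\frac n2+b]\ge c_0e^{-b^2/(c_0n)}$.
(d) For $u\in[\frac12,\frac34]$, every atom of $\mathrm{Bin}(n,u)$ has mass at most $C/\sqrt{n+1}$.
\end{fact}

\begin{fact}\label{f:linear}
\begin{enumerate}
\item[(a)] Run \eqref{eq:dyn} from two states on the same signals. If the states agree coordinatewise within a factor $e$, they agree within a factor $e^2$ at all later times.
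\item[(b)] The chain has a unique stationary law $\pi_\delta$ and converges to it from every state. This law is weakly continuous in $\delta$.
\item[(c)] Let $L^t=\ln(p_i^t/p_j^t)$. If $L^t>0$ for all $t\in(t_1,t_2]$, then $L^{t_2}\le L^{t_1}+\delta(S_i-S_j)(t_1,t_2]$.
\end{enumerate}
\end{fact}
\begin{proof}
Up to normalization, a step multiplies the state by $\mathrm{diag}(e^{\delta R_j})$ and then by a fixed matrix with positive entries. This gives (a). In Hilbert's projective metric the first map is an isometry and the second is a strict contraction \cite{Birkhoff}. So any two runs merge at a uniform geometric rate. The state space is compact and the update is continuous in $(p,\delta)$, and (b) follows. For (c), mixing with the uniform distribution moves every ratio toward $1$ without crossing it.
\end{proof}

For $w\in\mathbb R^m$ let $G_w(s):=\E\ip w{A_s(p,R)}$ and $\bar w:=\frac1m\sum_jw_j$.

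\begin{fact}
Let $\varphi_q(s)=\frac{e^s-1}{1+q(e^s-1)}$. Then
\begin{align}
\ip w{A_s(p,R)}&=\ip wp+\varphi_q(s)\,\Cov_p(w,R),\label{eq:tilt}\\
G_w(\delta)-G_w(0)&=\mu\,(G_w(\delta)-\bar w).\label{eq:balance}
\end{align}
Moreover $\varphi_q(0)=0$ and $\varphi_q'(0)=1$. On $[0,1]$ we have $e^{-1}\le\varphi_q'\le e$ and $|\varphi_q''|,|\varphi_q'''|\le C$.
\end{fact}
\begin{proof}
For \eqref{eq:tilt}, write $e^{sR_j}=1+(e^s-1)R_j$. For \eqref{eq:balance}, take stationary expectations in \eqref{eq:dyn}. The rest follows from $\varphi_q'(s)=e^s/(1+q(e^s-1))^2$.
\end{proof}

\begin{lemma}\label{l:growth}
We have $\Reg(\delta)\le2\E\rho$ and $\;\delta\,\E\rho+\frac\mu m\E[1/p_1]\le2\mu+\delta^2/8$.
\end{lemma}
\begin{proof}
By \eqref{eq:dyn}, $\E\rho\ge(1-\mu)\Reg(\delta)$. Next let $Z=\sum_jp_je^{\delta R_j}$. Taking logarithms and expectations in $p_1^{t+1}-\mu/m=(1-\mu)p_1^te^{\delta R_1^{t+1}}/Z$ gives
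\[
\E\ln\Big(1-\frac\mu{mp_1}\Big)=\ln(1-\mu)+\delta\eta_1-\E\ln Z .
\]
The left side is at most $-\frac\mu m\E[1/p_1]$. On the right, $\ln(1-\mu)\ge-2\mu$, and $\ln Z\le\delta q+\delta^2/8$ by Hoeffding's lemma. Finally, $\E q=\eta_1-\E\rho$.
\end{proof}

\subsection{The Guarantee at Equilibrium}

\begin{theorem}[Upper Bound on Equilibrium Regret]\label{thm:upper}
For each $v\in(0,\frac12]$ there is a constant $C_v$ such that, if $v\le\eta_1\le1-v$, every equilibrium $\delta$ satisfies
\[
\Reg(\delta)\le C_v\sqrt m\,\ell^5\gamma
\]
with $\gamma=\mu^{1/3}$. If $\eta_2=\dots=\eta_m$, the same holds with $\gamma=\mu^{1/2}$.
\end{theorem}

We defer the proof to Section~\ref{sec:upper}.

\subsection{Main Result: Lower Bounds on Equilibrium Regret}

For $2\le k\le2m/3$ and $0<\Delta\le\frac14$, let $\mathcal I(k,\Delta)$ be the instance
\[
\eta_1=\tfrac12+\Delta,\qquad\eta_2=\dots=\eta_k=\tfrac12,\qquad\eta_{k+1}=\dots=\eta_m=0.
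\]
Let $\Gamma(\delta):=-\partial_s\Reg(s;\delta)|_{s=\delta}$ be an individual's marginal gain from raising her sensitivity.

\begin{theorem}[Regret of Every Equilibrium]\label{thm:main}
There are absolute constants $\kappa,k_0,\mu_0>0$ with the following property. Let $\mu\le\mu_0$ and $m\ge3$, and suppose that
\[
\text{(i) } k=2\text{ and }m\le1/\mu,\qquad\text{or}\qquad\text{(ii) } k=\lfloor\sqrt m\rfloor\ge k_0 .
\]
Let $\Delta=\kappa\min\{1,\mu^{1/3}\ln^{1/6}k\}$. In $\mathcal I(k,\Delta)$, every $\delta$ with $\Reg(\delta)<\Delta/100$ satisfies $\delta<1$ and $\Gamma(\delta)>0$. Hence every equilibrium has regret at least $\Delta/100$.

A strict equilibrium exists in case (i) if $\mu$ is small enough in terms of $m$, and in case (ii) if $m\ge\mu^{-5}$.
\end{theorem}

Using (ii) when it applies and (i) otherwise covers every $m\ge3$ with $\ln k=\Theta(\ln m)$. In particular, for $\ln m\ge\mu^{-2}$, equilibria exist and all of them have constant regret.

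\begin{theorem}[An Equilibrium with Constant Regret]\label{thm:trap}
For each $\varepsilon\in(0,1]$ there are $\Delta_\varepsilon,\mu_\varepsilon>0$ such that the following holds for $\mu\le\mu_\varepsilon$ and $m\ge\mu^{-1-\varepsilon}$. In $\mathcal I(\lfloor m/2\rfloor,\Delta_\varepsilon)$, the sensitivity $\delta=1$ is a strict equilibrium and $\Reg(1)\ge\Delta_\varepsilon/2$.
\end{theorem}

In the rest of this subsection the instance is $\mathcal I(k,\Delta)$. Let $x$, $z$ and $y$ be the masses that $p$ gives to the best option, the decoys and the junk. Put
\[
H:=\E[xz],\qquad Y:=\E[y(1-y)].
\]
Let $X(s)$ and $J(s)$ be the expected masses that $A_s(p,R)$ gives to the best option and to the junk. Then
\begin{equation}\label{eq:reg}
\Reg(s;\delta)=\Delta(1-X(s))+\tfrac12J(s).
\end{equation}

\subsubsection{The Incentive of an Individual}

Junk never emits a good signal. So \eqref{eq:tilt} gives $J'(s)=-\E[\varphi_q'(s)\,yq]$ and $X'(s)=\E[\varphi_q'(s)\,x(R_1-q)]$. Here $\frac{1-y}2\le\E[q\mid p]\le1-y$ and $|R_1-q|\le1-x$. Hence, for all $s\in[0,1]$,
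\begin{equation}\label{eq:der}
\frac Y{2e}\le-J'(s)\le eY,\qquad|X'(s)|\le e\,\E x,\qquad|X'''(s)|\le C\,\E[x(1-x)]\le C(H+Y).
\end{equation}

\begin{lemma}\label{l:incentive}
Let $\delta>0$. Then $Y\le2e\mu/\delta$. If $J(\delta)\le\frac16$ and $\Delta$ is below a small absolute constant, then for an absolute $c_1>0$,
\[
c_1\frac\mu\delta-\Delta(\Delta+C\delta^2)H\;\le\;\Gamma(\delta)\;\le\;C\frac\mu\delta-\Delta(\Delta-C\delta^2)H .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:balance}, $J(0)-J(\delta)=\mu(\frac{m-k}m-J(\delta))$. This is at most $\mu$, and it is at least $\mu/6$ if $J(\delta)\le\frac16$. By \eqref{eq:der} we get $Y\le2e\mu/\delta$ and, under the hypothesis, $Y\ge\mu/(6e\delta)$. Thus $c\mu/\delta\le-J'(\delta)\le C\mu/\delta$.

Next, $X'(0)=\E[x\rho]=\Delta H+\eta_1\E[xy]$, where $0\le\E[xy]\le Y$. By \eqref{eq:balance}, $|X(\delta)-X(0)|\le\mu$. The trapezoid rule and \eqref{eq:der} give
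\[
X(\delta)-X(0)=\tfrac\delta2\big(X'(0)+X'(\delta)\big)+O\big(\delta^3(H+Y)\big).
\]
Therefore $X'(\delta)=-\Delta H+O(\delta^2H+\mu/\delta)$. Substitute this into $\Gamma(\delta)=\Delta X'(\delta)-J'(\delta)/2$. The error $O(\Delta\mu/\delta)$ is absorbed because $\Delta$ is small.
\end{proof}

\subsubsection{Large $\delta$}

A group that is too sensitive cannot tell the best option from the decoys.

\begin{lemma}\label{l:decoy}
For each $\varepsilon\in(0,\frac12]$ there are $c_\varepsilon,k_\varepsilon>0$ such that, if $\Delta\le c_\varepsilon\delta\ln k/\ell$, then $\E x\le0.95$ for $k=2$ and $\E x\le k^{-1+\varepsilon}$ for $k\ge k_\varepsilon$.
\end{lemma}
\begin{proof}
It suffices to prove these bounds for $\E x^\tau$, from an arbitrary initial state and for a suitable time $\tau$. We first work under the law $\P_0$ in which $\eta_1$ is replaced by $\frac12$.

{\bf Symmetry.} Say that decoy $j$ {\em catches up} if $p_j^t\ge p_1^t$ for some $t\le\tau$. We claim that
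\[
\E_0[x^\tau;\ j\text{ catches up}]\le e^2\,\E_0p_j^\tau .
\]
Let $\sigma$ be the first time after $j$ catches up at which $p_1>p_j$. If $\sigma>\tau$, then $x^\tau\le p_j^\tau$. Otherwise $0<\ln(p_1^\sigma/p_j^\sigma)\le\delta\le1$ by Fact~\ref{f:linear}(c). Exchanging coordinates $1$ and $j$ of $p^\sigma$ then changes each by a factor at most $e$. The two options have equal quality under $\P_0$, so Fact~\ref{f:linear}(a) shows that, given the history up to $\sigma$, the mean of $x^\tau$ is at most $e^2$ times that of $p_j^\tau$. This proves the claim.

Let $K$ be the number of decoys that catch up. Summing over $j$ gives $\E_0[x^\tau K]\le e^2(1-\E_0x^\tau)$. So for every $K_0>0$,
\begin{equation}\label{eq:K}
\E_0x^\tau\le\frac{e^2}{K_0+e^2}+\P_0[K<K_0].
\end{equation}

{\bf Many decoys catch up.} Let $\theta=c_0\varepsilon/32$, $n=\lceil\ell^2/(\theta\delta^2\ln k)\rceil$ and $b=\sqrt{\theta n\ln k}$. Then $\delta b\ge\ell$, and $2b\le n/2$ because $n\ge(\ln k)/\theta$. Consider a window of $n$ rounds. Option 1 has at most $n/2+b$ good signals in it with probability at least $1-k^{-2\theta}$. Independently, each decoy has at least $n/2+2b$ good signals with probability at least $c_0k^{-\varepsilon/8}$. When both events occur, that decoy catches up, by Fact~\ref{f:linear}(c).

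For $k=2$ take $K_0=1$. The decoy catches up in each window with probability bounded below in terms of $\varepsilon$. So $O_\varepsilon(1)$ disjoint windows give $\P_0[K<1]\le0.01$, and \eqref{eq:K} yields $\E_0x^\tau\le0.9$.

For large $k$ take $K_0=k^{1-\varepsilon/4}$. By Fact~\ref{f:prob}(b), a window supplies fewer than $K_0$ such decoys with probability at most $k^{-2\theta}+e^{-K_0/4}\le k^{-\theta}$. So $\lceil1/\theta\rceil$ windows give $\P_0[K<K_0]\le1/k$, and $\E_0x^\tau\le9k^{-1+\varepsilon/4}$.

In both cases $\tau=O_\varepsilon(\ell^2/(\delta^2\ln k))$.

{\bf Restoring the gap.} The density of the true law with respect to $\P_0$ is a product of $\tau$ independent factors $1\pm2\Delta$. Its moment of order $4/\varepsilon$ is at most $\cosh(8\Delta/\varepsilon)^\tau\le e^{32\Delta^2\tau/\varepsilon^2}$. Since $0\le x^\tau\le1$, H\"older's inequality gives
\[
\E x^\tau\le(\E_0x^\tau)^{1-\varepsilon/4}\,e^{8\Delta^2\tau/\varepsilon}\le(\E_0x^\tau)^{1-\varepsilon/4}\,k^{\varepsilon/10}
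\]
when $c_\varepsilon$ is small. For $k=2$ this is at most $0.9^{7/8}2^{1/20}<0.95$. For large $k$ it is at most $9k^{-1+0.6\varepsilon}\le k^{-1+\varepsilon}$.
\end{proof}

\begin{lemma}\label{l:trap}
If $\E x\le\mu/100$ at $\delta=1$, then $\delta=1$ is a strict equilibrium and $\Reg(1)\ge\Delta/2$.
\end{lemma}
\begin{proof}
Since $\rho\ge y/2$, Lemma~\ref{l:growth} gives $\E y\le\frac14+4\mu\le\frac12$. Every state has $y\ge\mu/3$, so $Y\ge\mu/6$. By \eqref{eq:reg} and \eqref{eq:der}, for all $s\in[0,1]$,
\[
-\partial_s\Reg(s;1)\ge\frac\mu{24e}-\frac{e\Delta\mu}{100}>0 .
\]
Finally $X(1)\le e\,\E x\le\frac12$, so the regret is at least $\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $k=\lfloor m/2\rfloor$ and $\Delta_\varepsilon=\min\{\frac14,c_{\varepsilon/4}/3\}$. For small $\mu$ we have $\ln k\ge\ell/3$ and $k\ge k_{\varepsilon/4}$. Lemma~\ref{l:decoy} at $\delta=1$ gives $\E x\le k^{-1+\varepsilon/4}\le3\mu^{1+\varepsilon/2}\le\mu/100$. Now apply Lemma~\ref{l:trap}.
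\end{proof}

\subsubsection{Small $\delta$}

We next show that the group is seldom split between the best option and the decoys.

\begin{lemma}\label{l:split}
There is an absolute $c_2>0$ with the following property. Let $\delta>0$ and $k\le2\sqrt m$. Let $n$ be a positive integer with
\[
n\le\mu^{-0.7}\ln m,\qquad\delta^2n\le c_2\ell^2/\ln k,\qquad\delta\Delta n\le c_2\ell .
\]
Then $H\le C/(\delta\sqrt n)+4e^{-\ell/8}+Y$.
\end{lemma}
\begin{proof}
Let $f(p)=xz$ if $y\le\frac12$, and $f(p)=0$ otherwise. When $y>\frac12$ we have $xz\le y(1-y)$, so $H\le\E f+Y$. Let $U$ be the supremum of $\E\sum_{t=0}^{n-1}f(p^t)$ over initial states. By stationarity, $\E f\le U/n$. Restarting at the first time that $y\le\frac12$ shows that the supremum may be restricted to states with $y^0\le\frac12$. Fix such a state.

The first hypothesis on $n$ gives, for small $\mu$,
\begin{equation}\label{eq:short}
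\frac{n\mu k}m\le e^{-\ell/4},\qquad 1-y^t\ge\tfrac12(1-\mu)^t\ge\tfrac12e^{-\ell/50}\quad(t\le n).
\end{equation}
The second bound uses that adoption never increases the mass of junk.

Let $\sigma$ be the first time $t$ at which $\delta|(S_i-S_j)(0,t]|>\ell/40$ for some $i,j\le k$. Take $c_2\le1/80$. Then $\sigma<n$ requires $\delta|S_j(0,t]-\eta_jt|>\ell/160$ for some $j\le k$ and $t<n$. By Fact~\ref{f:prob}(a), for small $c_2$,
\[
\P[\sigma<n]\le2k\exp\Big(-\frac{2\ell^2}{160^2\delta^2n}\Big)\le\frac12 .
\]

We now show that uniform sampling hardly affects the first $k$ options before time $\sigma$. Rescale each $p^t$ to a vector $w^t$ of total mass $|w^t|$, so that $w^0=p^0$ and $w_j^{t+1}=e^{\delta R_j^{t+1}}w_j^t+\frac\mu m|w^{t+1}|$. Then
\begin{equation}\label{eq:unroll}
w_j^t=p_j^0e^{\delta S_j(0,t]}+\frac\mu m\sum_{r=1}^t|w^r|\,e^{\delta S_j(r,t]} .
\end{equation}
For $r\le t<\min\{\sigma,n\}$ and $j\le k$,
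\[
\sum_{i\le k}w_i^t\ge\sum_{i\le k}w_i^re^{\delta S_i(r,t]}\ge(1-y^r)\,|w^r|\,e^{\delta S_j(r,t]-\ell/20}.
\]
By \eqref{eq:short}, the last terms of \eqref{eq:unroll}, summed over $j\le k$, make up at most a fraction $2e^{-\ell/4+\ell/20+\ell/50}\le2e^{-\ell/8}$ of $\sum_{i\le k}w_i^t$. Hence $x^t/(1-y^t)$ is within $2e^{-\ell/8}$ of
\[
\tilde x^t:=\frac{p_1^0e^{\delta S_1(0,t]}}{\sum_{j\le k}p_j^0e^{\delta S_j(0,t]}},
\]
and so $f(p^t)\le\tilde x^t(1-\tilde x^t)+2e^{-\ell/8}$ for $t<\min\{\sigma,n\}$.

The log-odds of $\tilde x^t$ equal $\delta S_1(0,t]+B$, where $B$ is independent of the signals of option 1. By Fact~\ref{f:prob}(d),
\[
\E[\tilde x^t(1-\tilde x^t)]\le\E\,e^{-|\delta S_1(0,t]+B|}\le\frac C{\sqrt{t+1}}\,\sup_{b\in\mathbb R}\sum_{i\in\mathbb Z}e^{-|\delta i+b|}\le\frac C{\delta\sqrt{t+1}} .
\]
Sum over $t<n$, and apply the strong Markov property at $\sigma$ to the remaining terms. This gives $U\le C\sqrt n/\delta+2ne^{-\ell/8}+U/2$, and the lemma follows.
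\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $k_0=\max\{2,k_{1/2}\}$. No constant $C$ below depends on $\kappa$. We choose $\kappa$ small, and then $\mu_0$ small in terms of $\kappa$.

Suppose $\Reg(\delta)<\Delta/100$. By \eqref{eq:reg}, $J(\delta)\le\frac16$ and $X(\delta)>0.99$. The first inequality rules out $\delta=0$, where $p$ is uniform and $J\ge\frac13$. The second gives $\E x\ge(1-\mu)X(\delta)>0.95$. Lemma~\ref{l:decoy} with $\varepsilon=\frac12$ now implies
\begin{equation}\label{eq:deltasmall}
\delta\le C_1\Delta\ell/\ln k
\end{equation}
for an absolute $C_1\ge1$.

We have $\Delta\ell^2/\ln^2k\le C\kappa$. Indeed, if $m\le1/\mu$ then $\ell\le2\ln(1/\mu)$ and $\Delta\le\kappa\mu^{1/3}\ln^{1/6}(1/\mu)$. Otherwise we are in case (ii) and $\ell\le C\ln k$. For small $\kappa$, \eqref{eq:deltasmall} therefore gives $\delta^2\le\Delta$. In particular $\delta<1$.

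Let $n=\lfloor c_2\ln k/(C_1\Delta)^2\rfloor$. It is positive for small $\kappa$. It is at most $C\kappa^{-2}\mu^{-2/3}\ln m\le\mu^{-0.7}\ln m$ for small $\mu$. The other two conditions of Lemma~\ref{l:split} follow from \eqref{eq:deltasmall}. That lemma, together with \eqref{eq:deltasmall} and $\delta Y\le2e\mu$, gives
\[
\delta H\le\frac{C\Delta}{\sqrt{\ln k}}+\frac{C\Delta\,\ell e^{-\ell/8}}{\ln k}+2e\mu\le C\Big(\frac\Delta{\sqrt{\ln k}}+\mu\Big).
\]
Finally, by Lemma~\ref{l:incentive} and $\delta^2\le\Delta$,
\[
\delta\,\Gamma(\delta)\ge c_1\mu-C\Big(\frac{\Delta^3}{\sqrt{\ln k}}+\Delta^2\mu\Big)\ge(c_1-C\kappa^3-C\kappa^2)\,\mu>0 .\qedhere
\]
\end{proof}

\subsubsection{Existence of Equilibria}

We now prove the last sentence of Theorem~\ref{thm:main}.

In case (ii) with $m\ge\mu^{-5}$ we have $\ln k\ge\ell/3$. If $\kappa\le c_{1/2}/3$, Lemma~\ref{l:decoy} gives $\E x\le k^{-1/2}\le\mu/100$ at $\delta=1$. So Lemma~\ref{l:trap} applies.

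In case (i), fix $m$ and let $\mu\to0$. Constants may now depend on $m$ and $\kappa$. Consider $\delta\in[\Delta,\mu^{1/4}]$, so that $\delta^2=o(\Delta)$. The closed set $\{1-y\ge2/m\}$ is invariant, so it carries $\pi_\delta$. Hence
\[
J(\delta)\le\E y\le mY/2=O(\mu/\delta)=o(1),
\]
and Lemma~\ref{l:incentive} applies throughout the interval.

{\bf A zero of $\Gamma$.} At $\delta=\Delta$ the lemma gives $\delta\Gamma\ge(c_1-C\kappa^3)\mu$ with $C$ absolute. This is positive for small $\kappa$.

At $\delta=\mu^{1/4}$ we need a lower bound on $H$. Let $Z=\sum_jp_je^{\delta R_j}$. Iterate $p_j^{t+1}\ge(1-\mu)p_j^te^{\delta R_j^{t+1}}/Z$ for $n$ steps and use $p_j^n/p_j^0\le e^\ell$. This gives
\[
n\,\E\ln Z\ge\delta\,\E\max_{j\le2}S_j(0,n]-\ell-2\mu n\ge\delta\big(\tfrac n2+c\sqrt n\big)-\ell-2\mu n .
\]
With $n=\lceil C\ell^2/\delta^2\rceil$ we obtain $\E\ln Z\ge\delta/2+c\delta^2/\ell-2\mu$. On the other hand, $\ln Z\le\delta q+C\delta^2q(1-q)$ by Taylor's theorem, and $q(1-q)\le xz+y(1-y)$ since $k=2$. So $\E\ln Z\le\delta(\frac12+\Delta)+C\delta^2(H+Y)$. Comparing the two bounds gives $H\ge c/\ell$. Lemma~\ref{l:incentive} then yields $\delta\Gamma\le C\mu-c\mu^{11/12}/\ell<0$.

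By Fact~\ref{f:linear}(b), $\Gamma$ is continuous. So it vanishes at some $\delta\in(\Delta,\mu^{1/4})$, which we now fix. Lemma~\ref{l:incentive} gives
\begin{equation}\label{eq:Hlow}
\Delta^2H\ge c\mu/\delta .
\end{equation}

{\bf Convexity.} It remains to show that $\Reg(s;\delta)$ is strictly convex in $s$. Let $\psi(u)=1/(1+e^{-u})$, $L=\ln(x/z)$ and $F(u)=\E\,\psi(L+u)$. Since $\psi'(L)=xz/(1-y)^2$, for $|u|\le2$ we have $F'(u)\ge cH$ and $|F'''(u)|\le CH$.

Adoption adds $\delta(R_1-R_2)$ to $L$. Uniform sampling changes $x/(x+z)$, and hence $\psi(L+u)$, by $O(\mu)$. So for $|u|\le1$ stationarity gives
\[
\big(\tfrac14+\tfrac\Delta2\big)F(u+\delta)+\big(\tfrac14-\tfrac\Delta2\big)F(u-\delta)-\tfrac12F(u)=O(\mu).
\]
Expanding, $\Delta\delta F'(u)+\frac14\delta^2F''(u)=O(\mu+\delta^3H)$. The right side is $o(\Delta\delta H)$, by \eqref{eq:Hlow} and $\delta^2=o(\Delta)$. Thus $F''\le-c\Delta H/\delta$ on $[-1,1]$.

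The mass of junk under $A_s(p,R)$ is $y_s=y/(1+q(e^s-1))$. It and its first two derivatives in $s$ are $O(y)$. Since $X(s)=\E[(1-y_s)\,\psi(L+s(R_1-R_2))]$, we get
\[
X''(s)=\big(\tfrac14+\tfrac\Delta2\big)F''(s)+\big(\tfrac14-\tfrac\Delta2\big)F''(-s)+O(\mu/\delta),\qquad J''(s)=O(\mu/\delta).
\]
By \eqref{eq:reg} and \eqref{eq:Hlow}, $\partial_s^2\Reg(s;\delta)\ge c\mu/\delta^2-O(\mu/\delta)>0$ on $[0,1]$. So $\delta$ is a strict equilibrium, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Finite Populations}\label{sec:finite}

Consider $N$ individuals. Let $Q^t$ be the distribution of options among those who adopt at time $t$, taken to be uniform if nobody does, and let $p^t_j=(1-\mu)Q^t_j+\mu/m$. Individuals may make one attempt per round, as in \cite{CKV}, or may retry until they adopt. Either way $p^t$ is an irreducible finite Markov chain. When one individual uses $s$ and the others use $\delta$, define $\Reg_N(s;\delta)$ as before, with the stationary law of this chain in place of $\pi_\delta$. This accounts for her influence on the group.

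\begin{proposition}
Fix the instance and $\mu$. Suppose $\delta_N$ is an equilibrium of the $N$-person game along a sequence $N\to\infty$, and $\delta_N\to\delta$. Then $\delta$ is an equilibrium, and the long-run regret of the finite group tends to $\Reg(\delta)$.
\end{proposition}
\begin{proof}
Let one individual use $s_N\to s$. Given $(p^t,R^{t+1})$, the individuals act independently and each adopts with probability at least $1/(1+e)$. By Chebyshev's inequality, $Q^{t+1}-A_\delta(p^t,R^{t+1})\to0$ in probability, uniformly over $(p^t,R^{t+1})$. So every weak limit of the stationary laws is stationary for \eqref{eq:dyn}, and hence equals $\pi_\delta$. Thus $\Reg_N(s_N;\delta_N)\to\Reg(s;\delta)$ and $\eta_1-\E\ip\eta{Q^t}\to\Reg(\delta)$. Now pass to the limit in $\Reg_N(\delta_N;\delta_N)\le\Reg_N(s;\delta_N)$.
\end{proof}

By compactness, the regret bounds of Theorems~\ref{thm:upper} and~\ref{thm:main} hold within a factor $2$ for every equilibrium of every sufficiently large finite group.

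\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

In this section constants may depend on $v$. We first show that the best option returns from any state. This does not require $\delta$ to be an equilibrium.

\begin{lemma}\label{l:return}
If $\delta\ge\sqrt\mu$, there is a time $\tau\le C\ell^3/\delta^2$ such that $\E p_1^\tau\ge c/(m\ell^4)$ from every initial state.
\end{lemma}
\begin{proof}
Fix $j\ne1$ and let $L^t=\ln(p_j^t/p_1^t)$. The variable $R_1-R_j$ has nonnegative mean and variance at least $v(1-v)$. By the Berry--Esseen theorem, over a window of $n=\lceil C\ell^2/\delta^2\rceil$ rounds we have $\delta(S_1-S_j)\ge\ell$ with probability at least $\frac14$. In that case $L^t\le0$ somewhere in the window, by Fact~\ref{f:linear}(c). Let $\tau=n\lceil10\ell\rceil$. Then the event
\[
\mathcal E_1=\{L^t\le0\text{ for some }t\le\tau\}
\]
fails with probability at most $1/(4m)$.

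Let $d=\max\{1,\lfloor c_3/(\delta^2\ell)\rfloor\}$ for a small constant $c_3$. Let $\mathcal E_2$ be the event that $\delta(S_j-S_1)(t_1,t_2]\le1$ whenever $0\le t_1<t_2\le\tau$ and $t_2-t_1\le d$. If $d=1$ it always holds. Otherwise, by Fact~\ref{f:prob}(a) and $\tau\le C\ell^3/\mu$, it fails with probability at most $\tau^2e^{-\ell/(2c_3)}\le1/(4m)$.

Suppose both events hold and $L^\tau>1$. Let $\sigma<\tau$ be the last time with $L^\sigma\le0$. By Fact~\ref{f:linear}(c) and $\mathcal E_2$, we have $0<L^t\le1$ for $\sigma<t\le\min\{\sigma+d,\tau\}$. In particular $\sigma+d<\tau$. Let $g$ be the multiple of $d$ in $(\sigma,\sigma+d]$. Fact~\ref{f:linear}(c) also gives $\delta(S_j-S_1)(g,\tau]\ge L^\tau-L^g>0$. So the event
\[
\mathcal A_g=\{|L^g|\le1\text{ and }S_j(g,\tau]\ge S_1(g,\tau]\}
\]
occurs for one of at most $\tau/d\le C\ell^4$ deterministic times $g$.

Fix such a $g$. For a sequence of signals $\omega$, let $\omega'$ be obtained by exchanging the signals of options $1$ and $j$ in $(g,\tau]$. The map $\omega\mapsto\omega'$ is injective. For $\omega\in\mathcal A_g$ we have $\P[\omega']\ge\P[\omega]$, because $\eta_1\ge\eta_j$ and the exchange gives option 1 the larger number of good signals. By Fact~\ref{f:linear}(a) we also have $p_j^\tau(\omega)\le e^2p_1^\tau(\omega')$. Hence $\E[p_j^\tau;\mathcal A_g]\le e^2\E p_1^\tau$.

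When $L^\tau\le1$ we have $p_j^\tau\le ep_1^\tau$ directly. Altogether, $\E p_j^\tau\le C\ell^4\,\E p_1^\tau+1/(2m)$. Summing over $j$ gives $1\le Cm\ell^4\,\E p_1^\tau+\frac12$.
\end{proof}

Now let $\delta$ be an equilibrium. Put
\[
V=\E\Var_p(\eta),\qquad B=\E|\Cov_p(\eta,R)|,\qquad D=\eta_1-\eta_m,\qquad a=\sqrt m\,\ell^5\gamma .
\]
We may assume $D>0$. By Lemma~\ref{l:growth}, it suffices to show that $\E\rho\le Ca$. We will use the pointwise bound $p_1\rho^2\le\Var_p(\eta)$. We call the second claim of the theorem the {\em two-level case}.

\paragraph{Step 1: $V\le C\gamma^2$.}
Since $\E[\Cov_p(\eta,R)\mid p]=\Var_p(\eta)$, equation \eqref{eq:tilt} gives
\begin{equation}\label{eq:expand}
|G_\eta(s)-G_\eta(0)-sV|\le C_2s^2B
\end{equation}
for an absolute $C_2\ge1$. By the equilibrium condition and \eqref{eq:balance},
\[
sV-C_2s^2B\le G_\eta(\delta)-G_\eta(0)\le\mu D\qquad\text{for all }s\in[0,1].
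\]
In general $B\le\sqrt V$, and $s=\sqrt V/(2C_2)$ gives $V^{3/2}\le4C_2\mu$. In the two-level case, $\Var_p(\eta)=D^2p_1(1-p_1)$ and $|\Cov_p(\eta,R)|\le Dp_1(1-p_1)$. So $B\le V/D$, and $s=D/(2C_2)$ gives $V\le4C_2\mu$.

\paragraph{Step 2: the case $\delta\le a$.}
If $\delta\le\sqrt\mu$, Lemma~\ref{l:growth} gives $\E[1/p_1]\le3m$. By the Cauchy--Schwarz inequality,
\[
(\E\rho)^2\le\E[p_1\rho^2]\,\E[1/p_1]\le3mV\le Ca^2 .
\]
If $\delta\ge\sqrt\mu$, the same lemma gives $\E\rho\le3\delta$. This settles the case $\delta\le a$.

\paragraph{Step 3: the case $\delta>a$.}
We first check that
\begin{equation}\label{eq:noise}
\mu D/\delta^2\le C\gamma .
\end{equation}
For $\gamma=\mu^{1/3}$ this holds because $\delta\ge\gamma$. In the two-level case it suffices to show $D\le C\delta$. If $\Reg(\delta)\ge D/4$, this follows from $\Reg(\delta)\le2\E\rho\le6\delta$. Otherwise $G_\eta(\delta)-\bar\eta\ge D/4$. Then \eqref{eq:balance}, \eqref{eq:expand} and Step 1 give $\mu D/4\le C\mu(\delta+\delta^2/D)$, which again forces $D\le C\delta$.

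Run the stationary chain for the time $\tau$ of Lemma~\ref{l:return}. Let $V_t=\Var_{p^t}(\eta)$ and $\xi_t=\Cov_{p^t}(\eta,R^{t+1})-V_t$. The $\xi_t$ are martingale differences with $\E\xi_t^2\le V$. By \eqref{eq:dyn} and \eqref{eq:tilt},
\[
\rho^t-\rho^{t+1}=\delta V_t+\delta\xi_t+O\big(\delta^2\sqrt{V_t}+\mu D\big).
\]
Summing gives $\rho^0=\rho^\tau+\Xi_1+\Xi_2$, where $\Xi_1=\delta\sum_{t<\tau}V_t\ge0$. By Step 1 and \eqref{eq:noise},
\[
\E\,\Xi_1=\delta\tau V\le\frac{C\ell^3\gamma^2}a,\qquad
\big(\E\,\Xi_2^2\big)^{1/2}\le\delta\sqrt{\tau V}+C\tau\big(\delta^2\sqrt V+\mu D\big)\le C\ell^3\gamma .
\]
Since $(u-a)_+\le u^2/a$ for every real $u$,
\[
(\rho^0-2a)_+\le\frac{(\rho^\tau)^2}a+\Xi_1+\frac{\Xi_2^2}a .
\]
Multiply by $p_1^\tau$ and take expectations. On the left, apply Lemma~\ref{l:return} conditionally on $p^0$. On the right, use $p_1^\tau(\rho^\tau)^2\le V_\tau$ and $p_1^\tau\le1$. The result is
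\[
\frac c{m\ell^4}\,\E(\rho-2a)_+\le\frac{C\ell^6\gamma^2}a .
\]
As $a^2=m\ell^{10}\gamma^2$, we conclude that $\E\rho\le Ca$.\qed

\section{Conclusion and Future Work}

The $O(\sqrt\mu)$ guarantee of \cite{CKV} relies on a restraint that individuals may have no reason to show. Worthless options reward each of them for reacting strongly to the latest signal. Because they all react to the same signal, the group then loses its ability to make fine distinctions among the good options.

Several questions remain. Our bounds agree in their dependence on $\mu$ up to logarithmic factors, but not in their dependence on $m$. For $\eta_1$ bounded away from $0$ and $1$, the least number of options that permits an equilibrium with constant regret lies between $\mu^{-2/3+o(1)}$ and $\mu^{-1-\varepsilon}$. We treat only symmetric equilibria, and prove that they exist only in the cases stated. Our passage to finite groups gives no explicit bound on $N$. Finally, it would be useful to know whether a platform could restore the rate $\sqrt\mu$ by changing how it displays signals or popularity.

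\begin{thebibliography}{99}

\bibitem{BC} A.~Banerjee and O.~Compte. Consensus and disagreement: Information aggregation under (not so) naive learning. arXiv:2311.08256, 2023.

\bibitem{BF} A.~Banerjee and D.~Fudenberg. Word-of-mouth learning. {\em Games and Economic Behavior}, 46(1), 2004.

\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. {\em Transactions of the American Mathematical Society}, 85, 1957.

\bibitem{CKV} L.~E. Celis, P.~M. Krafft, and N.~K. Vishnoi. A distributed learning dynamics in social groups. In {\em PODC}, 2017. arXiv:1705.03414.

\bibitem{DGH} K.~Dasaratha, B.~Golub, and N.~Hak. Learning from neighbors about a changing state. arXiv:1801.02042, 2018.

\bibitem{EF} G.~Ellison and D.~Fudenberg. Word-of-mouth communication and social learning. {\em Quarterly Journal of Economics}, 110(1), 1995.

\bibitem{Feller} W.~Feller. {\em An Introduction to Probability Theory and Its Applications}, volumes I and II. Wiley, 1968 and 1971.

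\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best expert. {\em Machine Learning}, 32(2), 1998.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58, 1963.

\bibitem{Krafft} P.~M. Krafft, J.~Zheng, W.~Pan, N.~Della Penna, Y.~Altshuler, E.~Shmueli, J.~B. Tenenbaum, and A.~Pentland. Human collective intelligence as distributed Bayesian inference. arXiv:1608.01987, 2016.

\bibitem{LA} J.~Lazarsfeld and D.~Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.

\bibitem{LPV} R.~L\'evy, M.~P\c{e}ski, and N.~Vieille. Stationary social learning in a changing environment. arXiv:2201.02122, 2022.

\bibitem{Rogers} A.~R. Rogers. Does biology constrain culture? {\em American Anthropologist}, 90(4), 1988.

\bibitem{SZL} L.~Su, M.~Zubeldia, and N.~Lynch. Collaboratively learning the best option on graphs, using bounded local memory. {\em Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 3(1), 2019.

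\bibitem{Torney} C.~J. Torney, T.~Lorenzi, I.~D. Couzin, and S.~A. Levin. Social information use and the evolution of unresponsiveness in collective systems. {\em Journal of the Royal Society Interface}, 12:20140893, 2015.

\end{thebibliography}

\end{document}
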